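\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{:=}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\title{Uniform length and complexity bounds for\\ relaxed Gauss--Newton methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
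The relaxed inexact proximal Gauss--Newton method minimises the sum of a nonlinear least squares term and a convex regulariser. Jauhiainen, Kuusela, Sepp\"anen, and Valkonen proved that, with a positive proximal parameter, its iterates approach a connected set of critical points. We strengthen this to an explicit bound on the length of the entire path. For semialgebraic problems, the bound depends on elementary scale factors and on the numbers of variables and polynomials and their degrees. It involves no \L{}ojasiewicz constant or exponent. A corresponding bound for the residuals holds even without the proximal term. For a semialgebraic regulariser and an arbitrary forward operator of class $C^{r-1,1}$ in $N$ variables, we show that the exponent of the worst-case iteration complexity is exactly $\min\{2,1+(N-1)/(r-1)\}$. We apply the results to electrical impedance tomography (EIT).
\end{abstract}

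\section{Introduction}

Gauss--Newton-type methods treat the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^N}~ J(x)\defeq \frac12\norm{A(x)}^2+F(x),
\end{equation}
where $A$ is smooth with values in $\R^M$ and $F$ is convex, through a sequence of convex problems in which $A$ is linearised. The \emph{relaxed inexact proximal Gauss--Newton} method (RIPGN) of Jauhiainen, Kuusela, Sepp\"anen, and Valkonen \cite{jksv} adds a proximal term of weight $\beta$ to each of these problems, solves it up to a subgradient error $e^k$, and moves a fraction $w$ of the way towards the result. The main theorem of \cite{jksv} states that if $\beta>0$, $w$ is small, and $e^k\to0$, then the iterates $z^k$ approach one component of the set of critical points. It does not say how far the iterates travel or how long they take.

We answer both questions. If the problem is semialgebraic, then under the hypotheses of that theorem
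\begin{equation}\label{eq:intro}
  \sum_{k=0}^\infty\norm{z^{k+1}-z^k}
  \le 23\,m\sqrt N\left(D\sqrt{1+L^2/\beta}+11\sqrt{E/\beta}\right)
  +\frac{4w}{\beta}\sum_{k=0}^\infty\norm{e^k}.
\end{equation}
Here $D$ is the diameter of the initial sublevel set, $L$ bounds the Jacobian of $A$ on this set, and $E=J(z^0)-\inf F$. If the problem is described by $p$ polynomials of degree $d$ in $n$ variables, then $m\le(pd)^{O(n)}$, \emph{whatever the coefficients of the polynomials}. With summable errors, this gives convergence to a single critical point. It also gives $\epsilon$-stationarity within $O(\epsilon^{-1})$ iterations, with a constant that is equally explicit.

We obtain two further results by the same approach. First, with a line search for $w$, \emph{the proximal term can be dropped} without any regularity condition at the critical points. The iterates may then fail to converge, but the residuals $A(z^k)$ obey a bound similar to \eqref{eq:intro}. Second, if $F$ is semialgebraic and $A$ is merely of class $C^{r-1,1}$, then the method needs $O(\epsilon^{-\kappa})$ iterations, where
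\begin{equation}\label{eq:kappa}
  \kappa\defeq\min\left\{2,\ 1+\frac{N-1}{r-1}\right\}.
\end{equation}
This exponent is optimal for the method, for all $N\ge1$ and $r\ge2$.

\subsection*{Convergence and complexity of descent methods}

Convergence of a whole sequence of iterates is usually derived from the Kurdyka--\L{}ojasiewicz (K\L{}) inequality \cite{abs}. The closest result for our problem is due to Pauwels \cite{pauwels}, who proves finite length for the exact, unrelaxed proximal Gauss--Newton method with definable data and $A\in C^2$. Summable errors are treated in \cite{fgp}, and relaxed inexact forward--backward steps in \cite{blppr,bopr}. For recent extensions, see \cite{qmlm,vdk,tao}. The length estimates in these works involve a desingularising function near the limit. Such a function is rarely known, and it need not be uniform in the data, even for $A(x)=1+\epsilon x$ on an interval. Josz \cite{josz} bounds the length of the gradient method uniformly in the initial point, for a fixed smooth definable function.

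The standard global estimate for proximal Gauss--Newton methods is $O(\epsilon^{-2})$ iterations \cite{dp}. The familiar matching examples let either the diameter of the problem \cite{cgt} or its dimension \cite{cdhs} grow as $\epsilon\to0$. In fixed dimension, better exponents are known for algorithms that sample the domain on grids \cite{vavasis,bm}. Our bounds concern the local method itself.

Without the proximal term, RIPGN resembles a conditional gradient method. Criticality of accumulation points is known for such methods \cite{om,yagishita}, as is the possible failure of convergence \cite{bcp}. The appendix of \cite{jksv} treats $\beta=0$ with a constant $w$, near a critical point with second-order growth. We are not aware of earlier versions of \eqref{eq:intro}, of the length bound for the residuals with $\beta=0$, or of the sharp exponent \eqref{eq:kappa} for methods of this type.

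\subsection*{Tame geometry}

Our proofs build on two ideas from real geometry. The first is to compare a trajectory with the \emph{talweg}, a curve that picks a point of least slope on each level set. D'Acunto and Kurdyka \cite{dk} used it to bound the lengths of continuous gradient trajectories of smooth functions, uniformly in definable families and explicitly for polynomials; see also \cite{kurdyka,bdlm}. A relaxed iterate of a nonsmooth problem can have a large slope even when it is nearly stationary, and discrete steps skip levels. We deal with both difficulties by forming the talweg in a larger space, which carries a subgradient and a slack variable. The second idea is Yomdin's quantitative Sard theorem \cite{yomdin}, whose proof by local polynomial approximation we adapt to \eqref{eq:problem}.

\subsection*{Organization}

In Section~\ref{sec:length} we state the method and prove the length bounds. Section~\ref{sec:smooth} treats forward operators of finite smoothness, and Section~\ref{sec:eit} the application to EIT. In Section~\ref{sec:worst} we show by examples that the results are sharp. A selection lemma is proved in Appendix~\ref{app:selection}.

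\section{Length bounds for the relaxed inexact proximal Gauss--Newton method}
\label{sec:length}

We write $f\defeq\frac12\norm{A}^2$, and $A'(z)$ for the Jacobian of $A$. Given $\beta\ge0$ and $z\in\dom F$, the convex model at $z$ and the decrease that it offers are
\[
  \tilde J_z(x)\defeq\frac12\norm{A(z)+A'(z)(x-z)}^2+F(x)+\frac\beta2\norm{x-z}^2
  \quad\text{and}\quad
  \Delta(z)\defeq J(z)-\inf\tilde J_z.
\]
We have $\tilde J_z(z)=J(z)$ and $\partial\tilde J_z(z)=\nabla f(z)+\partial F(z)$. Hence $\Delta(z)\ge0$, with equality exactly when $z$ is (Clarke-)critical, that is, $0\in\nabla f(z)+\partial F(z)$. We call $z$ \emph{$\epsilon$-stationary} if $\sqrt{\Delta(z)}<\epsilon$. By Lemma~\ref{lem:lift} below, the usual forward--backward residual at such a point is $O(\epsilon)$.

\begin{algorithm}[RIPGN with variable relaxation]\label{alg}
Choose $z^0\in\dom F$, parameters $\beta\ge0$, $\gamma\ge1$, $\sigma\in(0,1]$, $\nu>0$, and tolerances $\delta_k\ge0$. For $k=0,1,\dots$, writing $\Delta_k\defeq\Delta(z^k)$:
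\begin{enumerate}[nosep]
\item Find $\tilde x^k$ such that $P_k\defeq J(z^k)-\tilde J_{z^k}(\tilde x^k)$ satisfies
\begin{equation}\label{eq:accuracy}
  P_k\ge0\quad\text{and}\quad \sqrt{\Delta_k}\le\gamma\sqrt{P_k}+\delta_k.
\end{equation}
\item Set $h^k\defeq\tilde x^k-z^k$ and $z^{k+1}\defeq z^k+w_kh^k$, with $w_k\in(0,1]$ such that
\begin{equation}\label{eq:descent}
  J(z^{k+1})\le J(z^k)-\sigma w_kP_k-\nu\norm{z^{k+1}-z^k}^2.
\end{equation}
\end{enumerate}
\end{algorithm}

Since $\Delta_k-P_k$ is the suboptimality of $\tilde x^k$, a duality gap can certify \eqref{eq:accuracy}. By \emph{backtracking} we mean that $\sigma<1$ and that $w_k$ is the largest of $1,\frac12,\frac14,\dots$ satisfying \eqref{eq:descent}, where $\tilde x^k$ is replaced by $z^k$ if $P_k=0$. We will see that this search terminates.

\begin{assumption}\label{ass}
The function $F$ is convex, proper, lower semicontinuous, and bounded below. The operator $A$ is $C^1$ on an open set containing $\dom F$. The set $S\defeq\{x\mid J(x)\le J(z^0)\}$ is bounded, and for some $C\ge0$,
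\begin{equation}\label{eq:linerr}
  \norm{A(x)-A(y)-A'(y)(x-y)}\le C\norm{x-y}^2\qquad(x,y\in S).
\end{equation}
\end{assumption}

The set $S$ is then compact. We denote its diameter by $D$, take $L>0$ with $\norm{A'}\le L$ on $S$, and put
\[
  E\defeq J(z^0)-\inf F
  \quad\text{and}\quad
  \mu\defeq\beta+L^2.
\]
On $S$ we have $\Delta\le E$ and $\norm{A}\le\sqrt{2E}$.

The main theorem of \cite{jksv} makes the same assumptions on $F$, $A$, and $S$, except that the inequality in \eqref{eq:linerr} is required, with some constant $C_0$, for $y\in S$ and $\norm{x-y}\le\mathfrak d$. This implies \eqref{eq:linerr}, whose left-hand side is bounded on $S\times S$. That theorem further requires $A_{\max}\defeq\sup_{\dom F}\norm A<\infty$ and, for some $\beta,\varepsilon>0$,
\begin{equation}\label{eq:jksv}
  w_k\equiv w\le\min\left\{1,\ \mathfrak d\sqrt{\frac{\beta}{2E}},\ \frac{\beta-\varepsilon}{2C_0A_{\max}}\right\},
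  \qquad P_k\ge0,
  \qquad \partial\tilde J_{z^k}(\tilde x^k)\ni e^k\to0.
\end{equation}
We refer to all of this as the \emph{setting of \cite{jksv}}. It is a special case of ours.

\begin{lemma}\label{lem:jksv}
In the setting of \cite{jksv}, conditions \eqref{eq:accuracy} and \eqref{eq:descent} hold with $\gamma=\sigma=1$, $\delta_k=\norm{e^k}/\sqrt{2\beta}$, and $\nu=\varepsilon/(2w)$.
\end{lemma}

\begin{proof}
Strong convexity gives $\Delta_k-P_k\le\norm{e^k}^2/(2\beta)$, hence \eqref{eq:accuracy}. Suppose inductively that $z^k\in S$. From $P_k\ge0$ we get $\frac\beta2\norm{h^k}^2\le E$, so $w\norm{h^k}\le\mathfrak d$. Therefore
\[
  \frac12\norm{A(z^{k+1})}^2\le\frac12\norm{A(z^k)+wA'(z^k)h^k}^2+C_0A_{\max}w^2\norm{h^k}^2.
\]
The model without its proximal term is convex, and its value at $\tilde x^k$ is $J(z^k)-P_k-\frac\beta2\norm{h^k}^2$. Thus
\[
  J(z^{k+1})\le J(z^k)-wP_k-\frac w2(\beta-2C_0A_{\max}w)\norm{h^k}^2
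  \le J(z^k)-wP_k-\frac{\varepsilon}{2w}\norm{z^{k+1}-z^k}^2.
\]
In particular $z^{k+1}\in S$.
\end{proof}

Throughout, \emph{definable} refers to a fixed o-minimal structure on the real field \cite{vdm}. The reader may take it to mean semialgebraic. A \emph{definable family} of sets consists of the fibres of a single definable set over a parameter space.

\begin{definition}\label{def:format}
For $p,d\ge2$, a set has \emph{format $(n,p,d)$} if it is a coordinate projection of a subset of $\R^n$ given by a Boolean combination of sign conditions on at most $p$ polynomials of degree at most $d$. Problem \eqref{eq:problem} is definable, or has format $(n,p,d)$, if this holds for each of the sets
\[
  \epi F,\qquad
  \{(x,F(x),q)\mid q\in\partial F(x)\},\qquad
  \{(z,f(z),\nabla f(z))\mid z\in\dom F\}.
\]
A family of problems is definable if these sets form definable families.
\end{definition}

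We can now state the main result. Part \ref{it:crit} contains the theorem of \cite{jksv} and follows from standard arguments; the other parts are the improvement.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $\{z^k\}$ be generated by Algorithm~\ref{alg} with any $\beta\ge0$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:crit}
Let $\delta_k\to0$. Suppose either that $\inf_kw_k>0$, or that $w_k$ is found by backtracking and $\{\tilde x^k\}$ is bounded. Then $J(z^k)\searrow J_\infty\in\R$, and the accumulation points of $\{z^k\}$ form a nonempty, compact, connected set of critical points with value $J_\infty$.
\end{enumerate}
If the problem is definable, there is an integer $m$ with the following properties.
\begin{enumerate}[label=(\roman*),start=2]
\item\label{it:sum}
For every $K\le\infty$,
\[
  \sum_{k<K}w_k\sqrt{\Delta_k}\le\Lambda_K\defeq
  \frac{8\gamma^2}{\sigma}\,m\sqrt N\left(\sqrt\mu\,D+11\sqrt E\right)+2\sum_{k<K}w_k\delta_k.
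\]
\item\label{it:length}
For every $K\le\infty$,
\[
  \sqrt\beta\sum_{k<K}\norm{z^{k+1}-z^k}\le\sqrt8\,\Lambda_K
  \quad\text{and}\quad
  \sum_{k<K}\norm{A(z^{k+1})-A(z^k)}\le\sqrt8\,\Lambda_K+\frac{CE}{\nu}.
\]
\item\label{it:uniform}
The integer $m$ depends neither on $z^0$ nor on the parameters and choices in the algorithm. A single $m$ serves all problems in a definable family. For problems of format $(n,p,d)$, one can take $m\le(pd)^{cn}$ with an absolute constant $c$.
\end{enumerate}
\end{theorem}

Since $F(\tilde x^k)+\frac\beta2\norm{h^k}^2\le J(z^0)$, the sequence $\{\tilde x^k\}$ is bounded whenever $\beta>0$ or $F$ has bounded sublevel sets.

We need two lemmas. The first attaches a subgradient to every point of $S$.

\begin{lemma}\label{lem:lift}
For every $z\in S$ there exist $x\in\dom F$, $q\in\partial F(x)$, and $b\ge0$ such that
\[
  \nabla f(z)+q=\mu(z-x),\qquad
  J(z)=f(z)+F(x)+\iprod q{z-x}+b,\qquad
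  b+\frac\mu2\norm{x-z}^2\le\Delta(z).
\]
\end{lemma}

\begin{proof}
The model $\tilde J_z$ is majorised by $f(z)+\iprod{\nabla f(z)}{\,\cdot-z}+\frac\mu2\norm{\cdot-z}^2+F$. Let $x$ minimise this majorant. Then $q\defeq\mu(z-x)-\nabla f(z)\in\partial F(x)$, and so $b\defeq F(z)-F(x)-\iprod q{z-x}\ge0$. The minimum of the majorant equals $J(z)-b-\frac\mu2\norm{x-z}^2$, and it is at least $J(z)-\Delta(z)$.
\end{proof}

The second lemma is a quantitative form of definable choice. We prove it in Appendix~\ref{app:selection}.

\begin{lemma}\label{lem:selection}
Let $Z\subset\R\times\R\times\R^l$ be compact and definable, and let $I$ be its projection to the first coordinate. For $v\in I$, let $g(v)$ be the least $g$ such that $(v,g,u)\in Z$ for some $u$. Then $I$ is the union of finitely many, say at most $m$, points and open intervals with the following property. On each interval there is a map $u$ with $(v,g(v),u(v))\in Z$ such that $g$ and all components of $u$ are $C^1$ and monotone.

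A single $m$ serves all compact members of a definable family. If $Z$ has format $(n,p,d)$, one can take $m\le(pd)^{O(n)}$.
\end{lemma}

We will use that a curve in $\R^N$ with monotone components has length at most $\sqrt N$ times its diameter.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:descent}, the iterates stay in $S$, their values decrease to some $J_\infty\ge\inf F$, and
\begin{equation}\label{eq:energy}
  \sigma\sum_kw_kP_k+\nu\sum_k\norm{z^{k+1}-z^k}^2\le E.
\end{equation}

\textbf{Criticality.}
The definition of $P_k$ gives $\iprod{\nabla f(z^k)}{h^k}+F(\tilde x^k)-F(z^k)\le-P_k$. By the convexity of $F$,
\[
  J(z^k+wh^k)\le J(z^k)-wP_k+o(w)\qquad(w\searrow0).
\]
Hence backtracking terminates. If $\{\tilde x^k\}$ is bounded, the remainder is uniform in $k$, because $\nabla f$ is uniformly continuous near $S$. For each $\eta>0$, backtracking then keeps $w_k$ bounded away from zero on $\{k\mid P_k\ge\eta\}$. In both cases of \ref{it:crit}, therefore, \eqref{eq:energy} implies $P_k\to0$, and \eqref{eq:accuracy} implies $\Delta_k\to0$.

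Let $z^{k_i}\to\hat x\in S$. For each $x\in\dom F$ we have $J(z^{k_i})-\Delta_{k_i}\le\tilde J_{z^{k_i}}(x)\to\tilde J_{\hat x}(x)$. Together with lower semicontinuity, this yields
\[
  J_\infty\le\inf\tilde J_{\hat x}\le J(\hat x)\le J_\infty.
\]
Thus $\Delta(\hat x)=0$ and $J(\hat x)=J_\infty$. The sequence $\{z^k\}$ is bounded and its increments tend to zero, so its set of accumulation points is nonempty, compact, and connected. This proves \ref{it:crit}.

\textbf{The lifted talweg.}
Let $Z$ consist of all $(v,g,z,x,q,b)$ with $z\in S$, $q\in\partial F(x)$, $b\in\R$, and
\begin{equation}\label{eq:Z}
\begin{gathered}
  \nabla f(z)+q=\mu(z-x),\qquad
  v=f(z)+F(x)+\iprod q{z-x}+b,\\
  g=|b|+\frac\mu2\norm{x-z}^2\le2E.
\end{gathered}
\end{equation}
Unlike in Lemma~\ref{lem:lift}, the variable $b$ is now free and may be negative. On $Z$,
\begin{equation}\label{eq:qbound}
  \norm q\le L\sqrt{2E}+2\sqrt{\mu E}\le\tfrac72\sqrt{\mu E}.
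\end{equation}
The graph of $\partial F$ is closed, and $(x,q)\mapsto F(x)$ is continuous on it. Hence $Z$ is compact.

The set $Z$ depends definably on the problem and on the three numbers $J(z^0)$, $E$, and $\mu$. If the problem has format $(n,p,d)$, then $Z$ has format $(3n+3,3p+7,d)$. Indeed, we use each of the three sets of Definition~\ref{def:format} once, express $z\in S$ through $\epi F$, and write the first equation of \eqref{eq:Z} as the vanishing of a squared norm. We apply Lemma~\ref{lem:selection} with $u=(z,x,q,b)$. The resulting $m$ satisfies \ref{it:uniform}. We claim that
\begin{equation}\label{eq:talweg}
  \int_I\frac{dv}{\sqrt{g(v)}}\le m\sqrt{2N}\left(\sqrt\mu\,D+11\sqrt E\right).
\end{equation}

Consider one of the intervals, and denote differentiation in $v$ by a dot. The second equation of \eqref{eq:Z} shows that $F(x(v))$ is differentiable. The function $v'\mapsto F(x(v'))-\iprod{q(v)}{x(v')}$ is minimal at $v'=v$, so the derivative is $\iprod q{\dot x}$. Differentiating the same equation, we therefore obtain
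\begin{equation}\label{eq:identity}
  1=\dot b+\iprod{\nabla f(z)+q}{\dot z}+\iprod{\dot q}{z-x}
   =\dot b+\iprod{z-x}{\mu\dot z+\dot q}.
\end{equation}
If the monotone function $g\ge0$ had a zero, it would vanish on a subinterval. There $b=0$ and $x=z$, contradicting \eqref{eq:identity}. So $g>0$. Since $\norm{z-x}\le\sqrt{2g/\mu}$, it follows that
\[
  \frac1{\sqrt g}\le\frac{|\dot b|}{\sqrt g}+\sqrt{2\mu}\,\norm{\dot z}+\sqrt{2/\mu}\,\norm{\dot q}.
\]
Now $b$ is monotone, $|b|\le g\le2E$, and $\dot b=0$ almost everywhere on $\{b=0\}$. The integral of the first term is thus at most $\int_{-2E}^{2E}|\tau|^{-1/2}\,d\tau=4\sqrt{2E}$. The components of $z$ and $q$ are monotone, so $\int\norm{\dot z}\le\sqrt ND$ and, by \eqref{eq:qbound}, $\int\norm{\dot q}\le7\sqrt{N\mu E}$. Adding these estimates over the intervals proves \eqref{eq:talweg}.

\textbf{Comparison with the iterates.}
Put
\[
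  \mathcal G\defeq\{k\mid \Delta_k>0,\ \sqrt{\Delta_k}\ge2\delta_k\}
  \quad\text{and}\quad
  \vartheta\defeq\frac{\sigma}{4\gamma^2}\le1.
\]
For $k\in\mathcal G$, \eqref{eq:accuracy} gives $P_k\ge\Delta_k/(4\gamma^2)$, so
\begin{equation}\label{eq:good}
  J(z^{k+1})\le J(z^k)-\vartheta w_k\Delta_k\qquad(k\in\mathcal G).
\end{equation}
The intervals $I_k\defeq(J(z^k)-\vartheta w_k\Delta_k,\,J(z^k)]$, $k\in\mathcal G$, are therefore disjoint.

Given $v\in I_k$, take $x,q,b$ from Lemma~\ref{lem:lift} at $z=z^k$, and put $b'\defeq b-(J(z^k)-v)$. The first two equations of \eqref{eq:Z} hold with $b'$ in place of $b$, and
\[
  |b'|+\frac\mu2\norm{x-z^k}^2\le\Delta_k+\vartheta w_k\Delta_k\le2\Delta_k\le2E.
\]
Hence $v\in I$ and $g(v)\le2\Delta_k$. Consequently
\[
  \sum_{k\in\mathcal G}w_k\sqrt{\Delta_k}
  \le\frac{\sqrt2}{\vartheta}\sum_{k\in\mathcal G}\int_{I_k}\frac{dv}{\sqrt{g(v)}}
  \le\frac{\sqrt2}{\vartheta}\int_I\frac{dv}{\sqrt{g(v)}}.
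\]
For $k\notin\mathcal G$ we have $\sqrt{\Delta_k}\le2\delta_k$. With \eqref{eq:talweg}, this proves \ref{it:sum}.

\textbf{Lengths.}
We evaluate the model at the midpoint of $z^k$ and $\tilde x^k$. Using the convexity of $F$ and $P_k\ge0$, we get
\[
  J(z^k)-\Delta_k\le\tilde J_{z^k}(z^k+\tfrac12h^k)
  \le J(z^k)-\frac18\left(\norm{A'(z^k)h^k}^2+\beta\norm{h^k}^2\right).
\]
Thus both $\sqrt\beta\norm{h^k}$ and $\norm{A'(z^k)h^k}$ are at most $\sqrt{8\Delta_k}$. By \eqref{eq:linerr},
\[
  \norm{A(z^{k+1})-A(z^k)}\le w_k\norm{A'(z^k)h^k}+C\norm{z^{k+1}-z^k}^2.
\]
Now \ref{it:length} follows from \ref{it:sum} and \eqref{eq:energy}.
\end{proof}

Inserting the parameters of Lemma~\ref{lem:jksv} gives the estimate announced in the introduction.

\begin{corollary}\label{cor:jksv}
For a definable problem in the setting of \cite{jksv}, the bound \eqref{eq:intro} holds with $m$ as in Theorem~\ref{thm:main}, and
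\[
  \min_{k<K}\sqrt{\Delta_k}\le
  \frac{8m\sqrt N(\sqrt\mu\,D+11\sqrt E)}{wK}+\sqrt{\frac2\beta}\,\frac1K\sum_{k<K}\norm{e^k}
  \qquad(K\ge1).
\]
If $\sum_k\norm{e^k}<\infty$, then $\{z^k\}$ converges to a critical point.
\end{corollary}

\begin{remark}[Convergence without the proximal term]\label{rem:zero}
Let $\beta=0$. Suppose that the problem is definable, that the conditions of Theorem~\ref{thm:main}\,\ref{it:crit} hold, and that $\sum_kw_k\delta_k<\infty$. Then $A(z^k)$ converges to some $\hat a$, and $F(z^k)\to J_\infty-\frac12\norm{\hat a}^2$. The accumulation points form a connected subset of the single fibre $A^{-1}(\hat a)\cap S$. If this fibre is finite, the iterates converge. The Jacobian may be singular at the limit.
\end{remark}

\begin{remark}[Variable proximal parameters]
Suppose iteration $k$ uses an arbitrary $\beta_k\ge0$, as in Levenberg--Marquardt strategies, and put $\theta_k\defeq L^2/(L^2+\beta_k)$. Apply Lemma~\ref{lem:lift} and form $Z$ as for $\beta=0$, that is, with $\mu=L^2$. Evaluating the $k$th model at $z^k+\theta_k(x-z^k)$ and using convexity gives $b+\frac\mu2\norm{x-z^k}^2\le\Delta_k/\theta_k$. The left-hand side is still at most $E$. Hence $I_k\subset I$ and $g\le2\Delta_k/\theta_k$ on $I_k$. The proof of \ref{it:sum} then yields $\sum_{k<K}w_k\sqrt{\theta_k\Delta_k}\le\Lambda_K$ with $\mu=L^2$. No upper bound on $\beta_k$ is needed.
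\end{remark}

\section{Complexity for forward operators of finite smoothness}
\label{sec:smooth}

We now drop the definability of $A$, so that $J$ need not satisfy a K\L{} inequality. For an integer $r\ge2$, we write $\norm A_r\le B$ if $A$ extends to a map on $\R^N$ whose derivatives of orders $0,\dots,r-1$ are bounded by $B$ and are $B$-Lipschitz.

\begin{theorem}\label{thm:smooth}
Suppose Assumption~\ref{ass} holds, $F$ is definable, and $\norm A_r\le B$. Let $\kappa$ be given by \eqref{eq:kappa}. Then the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:count}
  \sum_{k\,:\,\sqrt{\Delta_k}\ge\max\{\epsilon,\,2\delta_k\}}w_k\le C_1\epsilon^{-\kappa}
  \qquad(\epsilon>0).
\end{equation}
The constant $C_1$ depends only on $F,N,M,r,B,\beta,\gamma,\sigma$ and on upper bounds for $D$ and $E$.

In particular, in the setting of \cite{jksv}, at most $C_1\epsilon^{-\kappa}/w$ of the iterates with $\norm{e^k}\le\epsilon\sqrt{\beta/2}$ fail to be $\epsilon$-stationary.
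\end{theorem}

\begin{proof}
We take $L=B$. All implied constants have the same dependence as $C_1$. The indices in \eqref{eq:count} belong to $\mathcal G$, so by \eqref{eq:good} the sum is at most $E/(\vartheta\epsilon^2)$. This settles the cases $\kappa=2$ and $\epsilon\ge1$. For the remaining case, it suffices to show that
\begin{equation}\label{eq:dyadic}
  \sum_{k\in\mathcal G_\epsilon}w_k=O\bigl(\epsilon^{-1-(N-1)/(r-1)}\bigr),
  \qquad
  \mathcal G_\epsilon\defeq\{k\in\mathcal G\mid\epsilon\le\sqrt{\Delta_k}<2\epsilon\},
\end{equation}
for $\epsilon<1$, since we can then sum over $\epsilon,2\epsilon,4\epsilon,\dots$. Put $\rho\defeq\epsilon^{1/(r-1)}\in[\epsilon,1)$.

Let $k\in\mathcal G_\epsilon$, and take $x,q,b$ from Lemma~\ref{lem:lift} at $z^k$. Then $\norm{x-z^k}=O(\epsilon)$ and $b=O(\epsilon^2)$. As $\nabla f$ is Lipschitz, $\norm{\nabla f(x)+q}=O(\epsilon)$ and
\[
  J(z^k)-J(x)=\iprod{\nabla f(x)+q}{z^k-x}+b+O(\epsilon^2)=O(\epsilon^2).
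\]
All these points $x$ are covered by $O(\rho^{-N})$ closed cubes of side $\rho$. Fix such a cube $Q$, and let $T$ be the Taylor polynomial of $f$ of degree $r-1$ at its centre. On $Q$,
\[
  |f-T|=O(\rho^r)=O(\epsilon\rho)
  \quad\text{and}\quad
  \norm{\nabla f-\nabla T}=O(\rho^{r-1})=O(\epsilon).
\]
For a suitable $\eta=O(\epsilon)$, consider the compact set
\[
  Z_Q\defeq\{(T(x)+F(x),\,0,\,x,\,q)\mid x\in Q,\ q\in\partial F(x),\ \norm{\nabla T(x)+q}\le\eta\},
\]
and let $I_Q$ be its projection to the first coordinate. Whenever the point $x$ attached to $z^k$ lies in $Q$, the value $J(z^k)$ is within $O(\epsilon\rho)$ of $I_Q$.

The sets $Z_Q$ belong to one definable family, parametrised by $Q$, $\eta$, and the coefficients of $T$. By Lemma~\ref{lem:selection}, $I_Q$ consists of $O(1)$ points and intervals. On each interval, differentiating as for \eqref{eq:identity} gives
\[
  1=\iprod{\nabla T(x)+q}{\dot x}\le\eta\norm{\dot x}.
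\]
The components of $x$ are monotone, so the interval has length at most $\eta N\rho$.

It follows that the values $J(z^k)$, $k\in\mathcal G_\epsilon$, are covered by $O(\rho^{-N})$ intervals of length $O(\epsilon\rho)$. By \eqref{eq:good}, each such iteration lowers $J$ by at least $\vartheta w_k\epsilon^2$. Among the iterations that start in a given interval, at most one leaves it. Their weights $w_k$ thus sum to at most $1+O(\rho/\epsilon)=O(\rho/\epsilon)$. The total is $O(\rho^{1-N}/\epsilon)$, which is \eqref{eq:dyadic}. The final claim follows from Lemma~\ref{lem:jksv}.
\end{proof}

\begin{remark}[Infinitely smooth operators]
If $A\in C^\infty(\R^N;\R^M)$ and $F$ is definable with bounded domain, then \eqref{eq:count} holds with every exponent $\kappa>1$. This follows by cutting off $A$ away from $\dom F$ and taking $r$ large.
\end{remark}

\section{Application to electrical impedance tomography}
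\label{sec:eit}

In the finite element model of \cite[Section 4]{jksv}, the unknown $x$ is the vector of nodal conductivities, and $A(x)=L_A(\mathcal I(x)-\mathcal I^{\mathrm{meas}})$ is the weighted misfit of the electrode currents. The currents $\mathcal I(x)$ depend linearly on $\mathbf D(x)^{-1}$. The system matrix $\mathbf D(x)$ is affine in $x$ and invertible for positive conductivities. We take an invertible weight $L_A$ and the total variation regulariser
\[
  F(x)=\alpha\sum_i\norm{R_ix}+\iota_V(x).
\]
Here $\alpha\ge0$, $R_ix$ is the weighted gradient on the $i$th element, and $\iota_V$ is the indicator function of a compact box $V\subset(0,\infty)^N$. Let $\mathcal N\ge2$ bound $N$, the number of elements, and the order of $\mathbf D$.

\begin{corollary}
For this problem, Theorem~\ref{thm:main} holds with $m\le\mathcal N^{O(\mathcal N)}$. The same $m$ serves all measurements, weights, regularisation parameters, contact impedances, boxes, and mesh geometries. With backtracking and $\sum_k\delta_k<\infty$, the simulated currents $\mathcal I(z^k)$ and the values $F(z^k)$ converge for every $\beta\ge0$. The conductivities converge to a critical point if $\beta>0$ or if $\mathcal I$ is injective on $V$.
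\end{corollary}

\begin{proof}
Assumption~\ref{ass} holds because $A$ is smooth near the compact convex set $V$. By Cramer's rule, $f$ and its partial derivatives are quotients of polynomials of degree $O(\mathcal N)$. Next, $q\in\partial F(x)$ if and only if $q-\alpha\sum_iR_i^*y_i$ is normal to $V$ at $x$ for some $y_i$ and $t_i\ge0$ with
\[
  t_i^2=\norm{R_ix}^2,\qquad \norm{y_i}^2\le1,\qquad \iprod{y_i}{R_ix}=t_i.
\]
Moreover, $F(x)=\alpha\sum_it_i$ on $V$. The problem therefore has format $(O(\mathcal N),O(\mathcal N),O(\mathcal N))$. The claims follow from Theorem~\ref{thm:main} and Remark~\ref{rem:zero}.
\end{proof}

The experiments in \cite{jksv} use $\beta=10^{-10}$. While the bound \eqref{eq:jksv} on $w$ tends to zero with $\beta$, our bound on the length of the path of the residuals stays finite as $\beta\to0$.

\section{Worst-case studies}
\label{sec:worst}

In all four cases below, the subproblems are solved exactly. If $M=1$ and $F$ is an indicator function whose constraint is inactive in the subproblem, then for $\beta=1$,
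\begin{equation}\label{eq:scalar}
  h^k=-\frac{A(z^k)\nabla A(z^k)}{1+\norm{\nabla A(z^k)}^2}
  \quad\text{and}\quad
  \Delta_k=\frac{A(z^k)^2\norm{\nabla A(z^k)}^2}{2(1+\norm{\nabla A(z^k)}^2)}.
\end{equation}

\subsection{Case 1: The uniform rate}

For $K\ge2$, take $A(x)=1+x/K$, $F=\iota_{[-1,1]}$, $z^0=1$, and $\beta=w=1$. This is in the setting of \cite{jksv}, as $C_0$ can be taken arbitrarily small. Each step has length at most $2/K$, so \eqref{eq:scalar} applies for $k<K$ and gives $\sqrt{\Delta_k}\ge1/(4K)$. The format is fixed, and $D$, $L$, and $E$ are bounded. Hence the order $1/K$ in Corollary~\ref{cor:jksv} cannot be improved. Neither can the exponent $\kappa=1$ in Theorem~\ref{thm:smooth} for $N=1$.

\subsection{Case 2: Dependence on dimension and degree}

We use a variant of Nesterov's Chebyshev--Rosenbrock function \cite{go}; compare also \cite{dk} for gradient curves. Let $T_d$ be the Chebyshev polynomial of degree $d\ge2$, and let $\eta\in(0,\frac12]$. Take $F=\iota_{[-2,2]^N}$ and
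\[
  A(x)=\bigl(\eta(x_1-1),\ x_2-T_d(x_1),\ \dots,\ x_N-T_d(x_{N-1})\bigr).
\]
Let $z^0_1=-1$ and $z^0_{i+1}=T_d(z^0_i)$. We use $\beta=1$ and any $w$ admitted by \eqref{eq:jksv}.

\begin{proposition}
This problem has format $(O(N),O(N),2d)$, with $D\le4\sqrt N$, $E=2\eta^2$, and $\norm{A'}\le1+3d^2$ on $S$. For sufficiently small $\eta$, we have $\sum_k\norm{z^{k+1}-z^k}\ge d^{N-1}$.
\end{proposition}

\begin{proof}
On $S$ we have $\norm{A(x)}\le2\eta$. Hence $x_1\ge-1$, and $|T_d(x_i)|\le3$ for $i<N$. The bound on the bidiagonal matrix $A'$ follows from $|T_d'|\le d^2\max\{1,|T_d|\}$ on $\R$.

As $\eta\to0$, we have $x_i=T_{d^{i-1}}(x_1)+o(1)$ uniformly on $S$. For small $\eta$, the points of $S$ with $x_1\le1$ are thus interior to the box. Since $A'$ is invertible, an interior critical point satisfies $A(x)=0$. All critical points in $S$ therefore have $x_1\ge1$.

The accumulation points are critical, and the steps have length at most $\sqrt{8E}=4\eta$. So $z^k_1$ passes, in increasing order, within $o(1)$ of each of the $d^{N-1}+1$ extremal points of $T_{d^{N-1}}$ in $[-1,1]$. At these iterations $z^k_N$ is alternately $1+o(1)$ and $-1+o(1)$. The length is thus at least $2d^{N-1}-o(1)$.
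\end{proof}

For this format, \eqref{eq:intro} therefore requires $m$ to be at least a constant multiple of $d^{N-3}/N$. When $d\ge N$, our upper bound is $d^{O(N)}$, which is optimal up to the constant in the exponent.

\subsection{Case 3: Iterates without a proximal term}

Take $A(x)=x_2$, $F=\iota_{[-1,1]^2}$, $\beta=0$, and $z^0=(0,\frac12)$. Write $y_k\defeq z_2^k$. Both points $(\pm1,0)$ solve every subproblem, with $P_k=\Delta_k=y_k^2/2$ and $\norm{h^k}^2\le5$. Choose $w_k=y_k^2$. Then $J$ decreases by at least $w_ky_k^2/2$, so \eqref{eq:descent} holds with $\sigma=1/2$ and $\nu=1/20$.

Since $y_{k+1}=y_k-y_k^3\to0$, every tail of the product $\prod_k(1-w_k)$ vanishes. We can therefore select $(1,0)$ until $z_1^k>\frac12$, then $(-1,0)$ until $z_1^k<-\frac12$, and so on. The residuals converge, but the iterates do not. The finite length of the iterates in Theorem~\ref{thm:main}\,\ref{it:length} thus does not extend to $\beta=0$.

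\subsection{Case 4: The exponent for finite smoothness}

The last construction is a finite-scale relative of Whitney's function that is nonconstant on an arc of critical points \cite{whitney}.

\begin{proposition}
Let $N,r\ge2$ and $\kappa'<\kappa$. Take $F=\iota_{[-1,2]^N}$ and $\beta=w=1$. There is $c>0$ such that, for arbitrarily small $\epsilon$, some $z^0$ and some scalar $A$ with $\norm A_r\le2$ are in the setting of \cite{jksv} and give $\sqrt{\Delta_k}\ge\epsilon$ for all $k\le c\epsilon^{-\kappa'}$.
\end{proposition}

\begin{proof}
If $N>r$, we let $A$ depend on only $r$ variables, which leaves $\kappa=2$ unchanged. So assume $N\le r$.

\textbf{The curve.}
Let $a$ be a large even integer. In the lattice of spacing $1/a$ in $[0,1]^N$, take a simple path $\Gamma_0$ that joins the centres of two opposite faces and has all its other vertices in the interior. We can give it $\ell\ge(a-3)^N$ edges: let it snake through all interior layers except the first and the last, and use these two layers to reach the end points. The number $t\defeq\log\ell/\log(4a)$ is less than $N$ and tends to $N$ as $a\to\infty$. Fix $a$ so that $t>1$ and $1+(t-1)/(r-1)\ge\kappa'$. All constants below may depend on $a$, $N$, and $r$, but not on $j$.

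Define $\Gamma_{j+1}$ by replacing the middle quarter of every edge of $\Gamma_0$ with a copy of $\Gamma_j$, scaled by $1/(4a)$. Each copy lies in a small cube whose axis is the replaced segment. These cubes are disjoint, lie in the interior of the unit cube, and meet no other edges. Put $\rho\defeq(4a)^{-j}$. The lengths satisfy
\[
  |\Gamma_{j+1}|=(4a)^{t-1}(3+|\Gamma_j|),
\]
so $|\Gamma_j|$ is comparable to $\rho^{1-t}$.

Given $x,y\in\Gamma_j$, let $\lambda\ge\rho$ be the side of the smallest cube of the construction that contains both. The arc inside this cube has length $O(\rho^{1-t}\lambda^t)$. If $\norm{x-y}$ is less than a sufficiently small multiple of $\lambda$, then $x$ and $y$ are joined in $\Gamma_j$ by one segment or by two perpendicular ones. Indeed, they do not lie in the same subcube, distinct subcubes are separated, and the curve enters and leaves each subcube along a straight segment perpendicular to its face. In either case,
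\begin{equation}\label{eq:arc}
  \text{the arc from $x$ to $y$ has length }O\bigl(\norm{x-y}+\rho^{1-t}\norm{x-y}^t\bigr).
\end{equation}

\textbf{The operator.}
We pass to the variable $X=x/\rho$. We round all corners of the dilated curve by congruent small smooth arcs, and prolong both ends by unit segments. Within a fixed distance of each of its points, the resulting curve is a segment or part of one fixed rounded corner. It therefore has a tubular neighbourhood of a fixed radius $2u_0$.

On this neighbourhood, let $u(X)$ be the squared distance to the curve and $s(X)$ the arc length coordinate of the nearest point. The unprolonged curve corresponds to $0\le s\le s_*$, with $s_*$ comparable to $\rho^{-t}$. The derivatives of $u$ and $s$ of each positive order are bounded independently of $j$. Moreover, if $u_0$ is small,
\[
  \iprod{\nabla u}{\nabla s}=0,\qquad \norm{\nabla u}^2=4u,\qquad \tfrac12\le\norm{\nabla s}\le2.
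\]

Put $\phi\defeq u-s$ and $U\defeq\{u\le u_0^2,\ 0\le s\le s_*\}$. Let $\phi_Y$ be the Taylor polynomial of $\phi$ of degree $r-1$ at $Y$. Then
\[
  |\partial^\omega(\phi-\phi_Y)(X)|=O\bigl(\norm{X-Y}^{r-|\omega|}\bigr)
  \qquad(X,Y\in U,\ |\omega|\le r-1).
\]
For $\norm{X-Y}\le u_0$ this is Taylor's theorem. For larger distances it follows from the bounds on the derivatives, together with $|\phi(X)-\phi(Y)|=O(\norm{X-Y}^t)$, which is a consequence of \eqref{eq:arc}, and $t\le r$.

The same estimates hold for $\psi(x)\defeq\rho^r\phi(x/\rho)$ on $\rho U$. There, $\psi$ and its derivatives up to order $r-1$ are also uniformly bounded, since $\rho^rs_*=O(1)$. By Whitney's extension theorem \cite[Chapter VI, Theorem 4]{stein}, $\psi$ and these derivatives extend to $\R^N$ with $\norm\psi_r=O(1)$. We set $A\defeq1+c_0\psi$ for a small constant $c_0>0$. Then $\norm A_r\le2$ and $\frac12\le A\le2$. The linearisation estimate holds globally with $C_0=O(c_0)$, so \eqref{eq:jksv} admits $\beta=w=1$.

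\textbf{The iterates.}
We start at the point of the curve with $s=0$. By \eqref{eq:scalar}, as long as $X_k\defeq z^k/\rho$ lies in $U$,
\[
  X_{k+1}=X_k-\tau_k\nabla\phi(X_k)\quad\text{with}\quad0<\tau_k\le2c_0\rho^{r-2}\le 2c_0.
\]
The box constraint is inactive for small $\rho$. Taylor expansion gives
\[
  u(X_{k+1})=(1-4\tau_k)u(X_k)+O(\tau_k^2),
  \qquad
  s(X_{k+1})=s(X_k)+\tau_k\norm{\nabla s(X_k)}^2+O(\tau_k^2).
\]
If $c_0$ is small, the inequality $u\le u_0^2$ is preserved, and $s$ increases by $O(\rho^{r-2})$ per step. The iterates thus remain in $U$ for at least a constant multiple of $\rho^{-(t+r-2)}$ steps.

During this time $\norm{\nabla A(z^k)}\ge c_0\rho^{r-1}/2$. By \eqref{eq:scalar}, $\sqrt{\Delta_k}\ge\epsilon\defeq c_1\rho^{r-1}$ for a constant $c_1>0$. Finally, $(t+r-2)/(r-1)\ge\kappa'$, and $\epsilon\to0$ as $j\to\infty$.
\end{proof}

\section{Conclusions}

We turned the qualitative convergence theorem for the RIPGN into bounds on the length of the path and on the number of iterations. The length bounds are uniform over definable families and singly exponential for semialgebraic problems. For the residuals, they remain valid without a proximal term. For forward operators of finite smoothness, we determined the worst-case complexity exponent of the method in every dimension.

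Unlike the theorem of \cite{jksv}, the quantitative results require a definable regulariser, and finite length also requires a definable forward operator and summable absolute errors. The constant $m$ is too large to predict running times on realistic meshes. Case 2 shows that this cannot be avoided for general polynomial operators. Whether the particular structure of EIT permits a polynomial bound remains open.

\appendix
\section{Proof of the selection lemma}
\label{app:selection}

We use the following standard facts from o-minimal geometry \cite{vdm}. A definable subset of $\R$ is a finite union of points and intervals. Outside a finite set, a definable function of one variable is $C^1$ and locally either constant or strictly monotone. The finite members of a definable family have uniformly bounded cardinality.

We also use two special cases of effective quantifier elimination \cite[Theorem 14.16]{bpr}. Consider a formula in $p\ge2$ polynomials of degree at most $d\ge2$.
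\begin{enumerate}[label=(Q\arabic*),nosep]
\item\label{q1} If it has one block of at most $n$ existential quantifiers and at most four free variables, then it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(pd)^{O(n)}$.
\item\label{q2} If its total number of variables is bounded by an absolute constant, the same holds with $(pd)^{O(1)}$.
\end{enumerate}
These bounds do not depend on the coefficients.

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
For $v\in I$, the set $Z_v\defeq\{u\mid(v,g(v),u)\in Z\}$ is nonempty and compact. The concave function $a\mapsto\min_{u\in Z_v}\iprod au$ is differentiable almost everywhere on $\R^l$, and every minimiser is a supergradient. The minimiser is therefore unique for almost every $a$. The set of pairs $(v,a)$ for which uniqueness fails is definable, hence measurable. By Fubini's theorem, we can fix $a$ so that uniqueness holds for almost every $v\in I$. By o-minimality, it then holds for all but finitely many $v$.

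For $i=1,\dots,l$, put
\[
  Y_i\defeq\{(v,g,\iprod au,u_i)\mid(v,g,u)\in Z\}\subset\R^4.
\]
Let $G_i$ consist of the pairs $(v,\xi)$ such that $(v,g,\eta,\xi)\in Y_i$ for some $(g,\eta)$ that is lexicographically minimal among the points of $Y_i$ over $v$. The fibre of $G_i$ over $v$ is the set of $i$th components of the minimisers of $\iprod a\cdot$ on $Z_v$. Let $G_0$ be the graph of $g$.

For $i=0,\dots,l$, call $v\in I$ \emph{$i$-regular} if, over some neighbourhood of $v$ in $\R$, the set $G_i$ is the graph of a $C^1$ function that is constant or strictly monotone. Let $X_i$ be the set of the other points of $I$. It is finite and contains the boundary of $I$.

The complement of $X\defeq\bigcup_iX_i$ in $I$ is a union of open intervals with end points in $X$. On each of them, the minimiser $u(v)$ is unique. Its components and $g$ are $C^1$, and they are monotone because their local type of monotonicity cannot change along the interval. We may thus take $m=2|X|$.

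Each $X_i$ is obtained from $Y_i$ (from $Y_1$ if $i=0$) by a fixed first-order formula. If $Z$ ranges over a definable family, so do the sets $X_i$, with $a$ as an additional parameter. Their cardinalities are then uniformly bounded.

If $Z$ has format $(n,p,d)$, we apply \ref{q1} to $Y_i$ and then \ref{q2} to $X_i$. This describes $X_i$ by $(pd)^{O(n)}$ univariate polynomials of degree $(pd)^{O(n)}$. Since $X_i$ is finite, each of its points is a root of one of these polynomials that is not identically zero. Hence $|X_i|\le(pd)^{O(n)}$. As $l\le n$, the same bound holds for $m$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F.~Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods, \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

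\bibitem{bcp} J.~Bolte, C.~W.~Combettes, and E.~Pauwels, The iterates of the Frank--Wolfe algorithm may not converge, \emph{Math. Oper. Res.} 49 (2024).

\bibitem{bdlm} J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet, Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

\bibitem{blppr} S.~Bonettini, I.~Loris, F.~Porta, M.~Prato, and S.~Rebegoldi, On the convergence of a linesearch based proximal-gradient method for nonconvex optimization, \emph{Inverse Problems} 33 (2017), arXiv:1605.03791.

\bibitem{bopr} S.~Bonettini, P.~Ochs, M.~Prato, and S.~Rebegoldi, An abstract convergence framework with application to inertial inexact forward--backward methods, 2023, arXiv:2302.07545.

\bibitem{bm} S.~Bubeck and D.~Mikulincer, How to trap a gradient flow, in \emph{Conference on Learning Theory}, 2020.

\bibitem{cdhs} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

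\bibitem{cgt} C.~Cartis, N.~I.~M.~Gould, and Ph.~L.~Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, \emph{SIAM J. Optim.} 20 (2010), 2833--2852.

\bibitem{dk} D.~D'Acunto and K.~Kurdyka, Bounding the length of gradient trajectories, \emph{Ann. Polon. Math.} 127 (2021).

\bibitem{vdk} S.~vom Dahl, A.~De Marchi, and C.~Kanzow, Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization, 2026, arXiv:2605.11627.

\bibitem{vdm} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{dp} D.~Drusvyatskiy and C.~Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, \emph{Math. Program.} 178 (2019), 503--558, arXiv:1605.00125.

\bibitem{fgp} P.~Frankel, G.~Garrigos, and J.~Peypouquet, Splitting methods with variable metric for Kurdyka--\L{}ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015), 874--900, arXiv:1405.1357.

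\bibitem{go} M.~G\"urb\"uzbalaban and M.~L.~Overton, On Nesterov's nonsmooth Chebyshev--Rosenbrock functions, \emph{Nonlinear Anal.} 75 (2012), 1282--1289.

\bibitem{jksv} J.~Jauhiainen, P.~Kuusela, A.~Sepp\"anen, and T.~Valkonen, Relaxed Gauss--Newton methods with applications to electrical impedance tomography, \emph{SIAM J. Imaging Sci.} 13 (2020), arXiv:2002.08044.

\bibitem{josz} C.~Josz, Global convergence of the gradient method for functions definable in o-minimal structures, \emph{Math. Program.} 202 (2023), 355--383.

\bibitem{kurdyka} K.~Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{om} P.~Ochs and Y.~Malitsky, Model function based conditional gradient method with Armijo-like line search, in \emph{International Conference on Machine Learning}, 2019.

\bibitem{pauwels} E.~Pauwels, The value function approach to convergence analysis in composite optimization, \emph{Oper. Res. Lett.} 44 (2016), 790--795, arXiv:1604.01654.

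\bibitem{qmlm} J.~Qiu, B.~Ma, X.~Li, and A.~Milzarek, A KL-based analysis framework with applications to non-descent optimization methods, 2024, arXiv:2406.02273.

\bibitem{stein} E.~M.~Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{tao} M.~Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L{}ojasiewicz framework, 2026, arXiv:2609.28306.

\bibitem{vavasis} S.~A.~Vavasis, Black-box complexity of local minimization, \emph{SIAM J. Optim.} 3 (1993), 60--80.

\bibitem{whitney} H.~Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935), 514--517.

\bibitem{yagishita} S.~Yagishita, Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions, 2025, arXiv:2505.01092.

\bibitem{yomdin} Y.~Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983), 495--515.

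\end{thebibliography}

\end{document}
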